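\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}

\title{Normalized Momentum for Non-convex Distributionally Robust
Optimization: A One-step Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) leads to objectives whose curvature
and gradient noise both grow with the gradient norm. Jin, Zhang, Wang and Wang
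(2021) proved that mini-batch normalized SGD with momentum reaches an
$\epsilon$-stationary point of any such objective with
$\mathcal O(\epsilon^{-4})$ stochastic gradients. Their proof, like the later
ones we know, expands the momentum over its entire history and relies on a
first-moment inequality for vector-valued martingales. We give a one-page proof
that needs neither step. The idea is to divide the squared error of the momentum
by $\epsilon$ plus the gradient norm. This ratio contracts in a single
iteration, and the theorem follows by summation. The argument recovers the full
complexity bound. It also removes the lower bound on the batch size, so that one
sample per iteration suffices.
\end{abstract}

\section{Introduction}

A model trained on a distribution $P$ is often deployed on a different one.
Distributionally robust optimization (DRO) prepares for this by letting an
adversary choose the distribution, at a price for moving away from $P$. With a
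loss $\ell$, a $\psi$-divergence $d_\psi(Q,P)=\int\psi(\mathrm dQ/\mathrm
dP)\,\mathrm dP$ and a coefficient $\lambda>0$, the task is to minimize
\begin{equation}\label{eq:dro}
\Psi(x):=\sup_{Q\ll P}\big\{\E_{\xi\sim Q}\,\ell(x,\xi)-\lambda d_\psi(Q,P)\big\}.
\end{equation}

For smooth non-convex losses, \citet{jin} showed that the dual form of
\eqref{eq:dro} is a stochastic optimization problem $\min_wF(w)$ with two
non-standard features: (i) the smoothness constant at $w$ is
$K_0+K_1\|\nabla F(w)\|$, and (ii) the variance of the stochastic gradient may
be as large as $\Lambda^2+\Gamma^2\|\nabla F(w)\|^2$. Their main theorem
(Theorem~3.5 there) applies to every $F$ with these properties. It concerns
normalized SGD with momentum,
\begin{equation}\label{eq:update}
m_{t+1}=\beta m_t+(1-\beta)\hat\nabla F(w_t),\qquad
w_{t+1}=w_t-\gamma\,\frac{m_{t+1}}{\|m_{t+1}\|},
\end{equation}
where $\hat\nabla F$ is an average of $S$ stochastic gradients. For
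$S=\Theta(\Gamma^2)$ and $\epsilon=\mathcal O(\min(K_0/K_1,\Lambda/\Gamma))$,
suitable $\beta$ and $\gamma$ give
$\frac1T\sum_{t<T}\E\|\nabla F(w_t)\|\le\epsilon$ at a cost of
$\mathcal O(\Delta K_0\Lambda^2\epsilon^{-4})$ stochastic gradients, where
$\Delta=F(w_0)-\inf F$.

The purpose of this paper is to prove that theorem more simply. Its difficulty
lies in controlling the error $\delta_t=m_{t+1}-\nabla F(w_t)$. The first moment
of $\delta_t$ has the right scale, but noise cancellation is hard to see in it.
The second moment shows the cancellation at once, but has the wrong scale. We
work with
\[
V_t=\frac{\|\delta_t\|^2}{\epsilon+\|\nabla F(w_t)\|},
\]
which has both advantages. Its denominator is known before the new samples are
drawn, and normalization keeps it almost constant from one iteration to the
next. The usual second-moment recursion for a moving average therefore remains
valid after the division.

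\paragraph{Contributions.}
\begin{itemize}
\item We prove the main theorem of \citet{jin} from first principles in
Section~\ref{sec:proof}. The only probabilistic input is the bias--variance
decomposition for a single mini-batch.
\item The same proof gives a stronger statement (Theorem~\ref{thm:main}). It
allows any batch size, including $S=1$, and it starts from $m_0=0$, whereas the
original proof starts the momentum at the exact gradient.
\item We deduce the $\mathcal O(\epsilon^{-4})$ guarantee for DRO with one
sample per iteration (Corollary~\ref{cor:dro}). The required properties of the
DRO objective are proved in the appendix.
\end{itemize}

\subsection{Related work}

\textbf{Normalized momentum.} \citet{cm} analyzed \eqref{eq:update} for smooth
objectives and bounded variance. They introduced the plan that later proofs
follow: bound the progress of one step in terms of $\|\delta_t\|$, then unroll
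$\delta_t$ into a sum over past iterations. We keep the first half of this plan.
Smoothness conditions of type (i) are due to \citet{zhsj} and \citet{zjfw}. To
handle (ii), \citet{jin} bound the unrolled noise by a backward induction on
conditional expectations of square roots. \citet{lz} use instead a vector-valued
inequality of Burkholder--Davis--Gundy type, which also covers heavy tails, and
\citet{zl} extend that approach to general matrix norms. These are the closest
proofs to ours. All three require a batch size that grows with $\Gamma$, of
order $\Gamma^2$ for finite variance. So does the in-expectation bound of
\citet{ljz} for normalized STORM; their high-probability bound allows $S=1$
under almost-sure assumptions. \citet{ufh} take $S=1$ in a different noise
model, in which the variance grows with $\|w-w_0\|$, and obtain
$\mathcal O(\epsilon^{-6})$.

\textbf{Non-convex DRO.} \citet{revisit} simplify the treatment of
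\eqref{eq:dro} by separating the model parameter from the dual variable and
designing algorithms for that structure. Their simplification is specific to the
finer properties of the DRO objective. Ours concerns the original algorithm
under (i) and (ii) alone.

\textbf{Second moments and weighted potentials.} The unweighted recursion for
the mean squared error of a moving average is standard; see \citet{wfl} and, for
momentum methods, \citet{guo}. Ratios have also been used as potentials before.
\citet{storm} divide a squared estimation error by an adaptive step size.
\citet{wzmc} simplify the analysis of AdaGrad under noise of type (ii) by
dividing the squared gradient norm by the AdaGrad denominator. What we add is
the weight $\epsilon+\|\nabla F(w_t)\|$ for the error of normalized momentum,
which to our knowledge has not been used for this purpose.

\section{Preliminaries}

\subsection{Notations and Assumptions}

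All norms are Euclidean, and $m/\|m\|$ means $0$ when $m=0$. A quotient such as
$K_0/K_1$ is $+\infty$ if its denominator vanishes. The \emph{gradient
complexity} of the iterates $w_0,\dots,w_{T-1}$ is the number $S(T-1)$ of
stochastic gradients needed to compute them.

\begin{assumption}\label{as:general}
The function $F:\R^d\to\R$ is differentiable and $\Delta=F(w_0)-\inf F$ is
finite. There are constants $K_0,\Lambda>0$ and $K_1,\Gamma\ge0$ such that, for
all $w,w'$:
\begin{itemize}
\item (Generalized smoothness)
$\|\nabla F(w)-\nabla F(w')\|\le(K_0+K_1\|\nabla F(w)\|)\,\|w-w'\|$;
\item (Gradient variance) $\E_\xi\nabla F(w,\xi)=\nabla F(w)$ and
$\E_\xi\|\nabla F(w,\xi)-\nabla F(w)\|^2\le\Lambda^2+\Gamma^2\|\nabla F(w)\|^2$.
\end{itemize}
\end{assumption}

Given a target accuracy $\epsilon>0$, we measure both conditions on one scale.
Put
\[
h(w)=\epsilon+\|\nabla F(w)\|,\qquad
A=\max(K_0/\epsilon,\,K_1),\qquad B=\max(\Lambda/\epsilon,\,\Gamma).
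\]
Then Assumption~\ref{as:general} gives
\begin{equation}\label{eq:scale}
\|\nabla F(w)-\nabla F(w')\|\le A\,h(w)\|w-w'\|,\qquad
\E_\xi\|\nabla F(w,\xi)-\nabla F(w)\|^2\le B^2h(w)^2 .
\end{equation}

\subsection{Equivalent formulation of the DRO objective}

This subsection is needed only for the application to DRO. The hypotheses are
those of \citet{jin}.

\begin{assumption}\label{as:dro}
Each $\ell(\cdot,\xi):\R^n\to\R$ is $G$-Lipschitz with an $L$-Lipschitz
gradient, and $\operatorname{Var}_{\xi\sim P}\ell(x,\xi)\le\sigma^2$ for all
$x$. The function $\psi$ is convex and non-negative, vanishes at $1$, and is
$+\infty$ on $(-\infty,0)$. Its conjugate $\psi^*(s)=\sup_t(st-\psi(t))$ has an
$M$-Lipschitz derivative on $\R$.
\end{assumption}

Like \citet{jin}, we work with the standard dual representation of
\eqref{eq:dro} \citep[Section~A.1.2]{levy}, with the dual variable scaled by
$G$:
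\[
\Psi(x)=\inf_{\eta\in\R}\Lh(x,\eta),\qquad
\Lh(x,\eta)=\E_{\xi\sim P}\Big[\lambda\psi^*\Big(\frac{\ell(x,\xi)-G\eta}{\lambda}\Big)+G\eta\Big].
\]
We write $\Lh(x,\eta,\xi)$ for the expression in brackets. The next lemma is a
form of their Lemma~2.6 and Theorem~2.7, and is proved in
Appendix~\ref{app:dro}.

\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{as:dro}, $\Psi$ is differentiable and
$\|\nabla\Psi(x)\|\le\sqrt2\,\|\nabla\Lh(x,\eta)\|$ for all $x$ and $\eta$.
\end{lemma}

\section{Analysis of normalized SGD with momentum}

\subsection{Challenges in bounding the momentum error}

Write $h_t=h(w_t)$ and $\zeta_t=\hat\nabla F(w_t)-\nabla F(w_t)$. A normalized
step lowers $F$ by roughly $\gamma(\|\nabla F(w_t)\|-2\|\delta_t\|)$, so we want
$\E\|\delta_t\|$ to be a small fraction of $\E h_t$ on average. The usual
second-moment calculation compares $\E\|\delta_t\|^2$ with $\E h_t^2$. This does
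not close the argument, because $(\E h_t^2)^{1/2}$ can be far larger than
$\E h_t$.

Earlier proofs therefore stay with first moments. They unroll $\delta_t$ and
establish an inequality such as
\begin{equation}\label{eq:old}
\E\Big\|\sum_{\tau=0}^t\beta^\tau\zeta_{t-\tau}\Big\|
\le\frac{\Lambda}{\sqrt{(1-\beta^2)S}}
+\frac{\Gamma}{\sqrt S}\sum_{\tau=0}^t\beta^\tau\,\E\|\nabla F(w_{t-\tau})\|,
\end{equation}
which is the core lemma of \citet[Lemma~C.9]{jin}. This bound credits no
cancellation to the gradient-dependent part of the noise. After multiplication
by $1-\beta$, the last term has total weight close to $\Gamma/\sqrt S$ for large
$t$, whatever $\beta$ is. That is the source of the condition
$S=\Omega(\Gamma^2)$.

We use no substitute for \eqref{eq:old}. We divide the second-moment recursion
by $h_t$ \emph{before} taking the full expectation, so that $h_t^2$ becomes
$h_t$ and the mismatch never arises.

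\subsection{Main results}

The DRO objective falls under Assumption~\ref{as:general}. This observation is
due to \citet[Lemmas~3.3 and~3.4]{jin}; Appendix~\ref{app:dro} gives a short
proof.

\begin{lemma}\label{lem:dro}
Under Assumption~\ref{as:dro}, the function $\Lh$ with stochastic gradient
$\nabla\Lh(x,\eta,\xi)$ satisfies the smoothness and variance conditions of
Assumption~\ref{as:general} with
\[
K_0=L+2G^2M/\lambda,\qquad K_1=L/G,\qquad
\Lambda^2=4G^2+2G^2M^2\sigma^2/\lambda^2,\qquad\Gamma=2 .
\]
\end{lemma}

\begin{algorithm}[h]
\caption{Normalized SGD with momentum \citep{cm,jin}}\label{alg}
\KwIn{point $w_0$, momentum $m_0$, step size $\gamma$, momentum factor $\beta$,
batch size $S$}
\For{$t=0,1,2,\dots$}{
$\hat\nabla F(w_t)\gets\frac1S\sum_{i=1}^S\nabla F(w_t,\xi_t^{(i)})$, with fresh
independent samples $\xi_t^{(i)}\sim P$\;
$m_{t+1}\gets\beta m_t+(1-\beta)\hat\nabla F(w_t)$\;
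$w_{t+1}\gets w_t-\gamma\,m_{t+1}/\|m_{t+1}\|$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:general} hold, and fix any $\epsilon>0$ and any batch
size $S\ge1$. Run Algorithm~\ref{alg} with
\[
m_0=0,\qquad 1-\beta=\alpha:=\min\Big(1,\frac{S}{64B^2}\Big),\qquad
\gamma=\frac{\alpha}{16A}.
\]
Then for every $T\ge1$,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w_t)\|\le\frac\epsilon2+\frac{3\Delta}{\gamma T}.
\end{equation}
For $T=\lfloor6\Delta/(\gamma\epsilon)\rfloor+1$ this is at most $\epsilon$, and
the gradient complexity is at most
\begin{equation}\label{eq:cost}
96\,\Delta A\max(S,64B^2)/\epsilon .
\end{equation}
In particular, if $\epsilon=\mathcal O(\min(K_0/K_1,\Lambda/\Gamma))$ and
$S=\mathcal O(\Lambda^2/\epsilon^2)$, the gradient complexity is
$\mathcal O(\Delta K_0\Lambda^2\epsilon^{-4})$.
\end{theorem}

In this range of $\epsilon$ we have $\Gamma^2=\mathcal O(\Lambda^2/\epsilon^2)$.
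The choice $S=\Theta(\Gamma^2)$ is therefore allowed, and it gives Theorem~3.5
of \citet{jin}.

\begin{corollary}\label{cor:dro}
Let Assumption~\ref{as:dro} hold, let $0<\epsilon\le G$, and suppose that
$\Delta=\Lh(x_0,\eta_0)-\inf\Psi$ is finite. Apply Algorithm~\ref{alg} to $\Lh$
with any constant batch size, such as $S=1$. With suitable parameters it
achieves $\frac1T\sum_{t<T}\E\|\nabla\Psi(x_t)\|\le\epsilon$ with gradient
complexity
\[
\mathcal O\big(G^2(1+M^2\sigma^2/\lambda^2)(L+G^2M/\lambda)\,\Delta\,\epsilon^{-4}\big).
\]
\end{corollary}

\begin{proof}
The constants of Lemma~\ref{lem:dro} satisfy $\min(K_0/K_1,\Lambda/\Gamma)\ge G$.
Apply Theorem~\ref{thm:main} with accuracy $\epsilon/\sqrt2$, and then
Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Set $w_{-1}=w_0$, and for $t\ge-1$ write
\[
g_t=\nabla F(w_t),\qquad h_t=\epsilon+\|g_t\|,\qquad
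\delta_t=m_{t+1}-g_t,\qquad V_t=\|\delta_t\|^2/h_t .
\]
Let $\E_t$ be the expectation conditional on the samples of iterations
$0,\dots,t-1$. These samples determine $w_t$ and $m_t$. Integrating the first
bound of \eqref{eq:scale} along a segment gives the usual descent inequality
\begin{equation}\label{eq:descent}
F(w-z)\le F(w)-\langle\nabla F(w),z\rangle+\tfrac12A\,h(w)\|z\|^2 .
\end{equation}
Our first lemma is the one-step estimate of \citet{cm}, expressed through $V_t$.

\begin{lemma}[Progress]\label{lem:progress}
For all $t\ge0$,
$\ \frac45h_t\le\big(F(w_t)-F(w_{t+1})\big)/\gamma+\epsilon+6V_t$.
\end{lemma}

\begin{proof}
Let $u=m_{t+1}/\|m_{t+1}\|$. Then
$\langle g_t,u\rangle=\|m_{t+1}\|-\langle\delta_t,u\rangle\ge\|g_t\|-2\|\delta_t\|$,
and $2\|\delta_t\|\le h_t/6+6V_t$ by the AM--GM inequality. Since
$A\gamma\le1/16$, inequality \eqref{eq:descent} with $z=\gamma u$ yields
\[
\frac{F(w_t)-F(w_{t+1})}{\gamma}
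\ge(h_t-\epsilon)-\Big(\frac{h_t}6+6V_t\Big)-\frac{h_t}{32}
\ge\frac45h_t-\epsilon-6V_t .\qedhere
\]
\end{proof}

The second lemma replaces both the unrolling and the martingale inequality.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $\rho=15\alpha/16$. For all $t\ge0$,
$\ \E_tV_t\le(1-\rho)V_{t-1}+\rho\,h_t/48$.
\end{lemma}

\begin{proof}
Let $D_t=g_{t-1}-g_t$ and $\zeta_t=\hat\nabla F(w_t)-g_t$. The momentum update
reads
\[
\delta_t=\beta\delta_{t-1}+\beta D_t+\alpha\zeta_t .
\]
Since $\|w_t-w_{t-1}\|\le\gamma$, the bounds \eqref{eq:scale} at $w=w_t$ give
\[
\|D_t\|\le A\gamma h_t=\frac{\alpha h_t}{16},\qquad
\E_t\|\zeta_t\|^2\le\frac{B^2h_t^2}{S}\le\frac{h_t^2}{64\alpha}.
\]
We use $\E_t\zeta_t=0$, and then convexity of $\|\cdot\|^2$ with the weights
$\beta+\alpha=1$:
\[
\E_t\|\delta_t\|^2
=\Big\|\beta\delta_{t-1}+\alpha\cdot\frac{\beta D_t}{\alpha}\Big\|^2
+\alpha^2\E_t\|\zeta_t\|^2
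\le\beta\|\delta_{t-1}\|^2+\frac{\alpha h_t^2}{256}+\frac{\alpha h_t^2}{64}
=\beta h_{t-1}V_{t-1}+\frac{\rho h_t^2}{48}.
\]
Finally,
$\beta h_{t-1}\le\beta(h_t+\|D_t\|)\le(\beta+\alpha/16)h_t=(1-\rho)h_t$. Divide
by $h_t$, which is a constant under $\E_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Because $\|w_t-w_0\|\le t\gamma$, each $h_t$ and $F(w_t)$ is a bounded random
variable, and each $\E V_t$ is finite by Lemma~\ref{lem:contraction}. Taking
$w=w_0$ and $z=g_0/(Ah_0)$ in \eqref{eq:descent} shows that
$V_{-1}=\|g_0\|^2/h_0\le2A\Delta$.

Let $H=\sum_{t=0}^{T-1}\E h_t$. Take expectations in
Lemma~\ref{lem:contraction} and sum over $t$. As $\rho=15A\gamma$, we get
\[
\sum_{t=0}^{T-1}\E V_t\le\frac{V_{-1}}{\rho}+\frac H{48}
\le\frac{2\Delta}{15\gamma}+\frac H{48}.
\]
Doing the same with Lemma~\ref{lem:progress} gives
\[
\frac45H\le\frac\Delta\gamma+T\epsilon+6\sum_{t=0}^{T-1}\E V_t
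\le\frac{2\Delta}{\gamma}+T\epsilon+\frac H8 .
\]
Since $\frac45-\frac18\ge\frac23$, we obtain
$H/T\le\frac32\epsilon+3\Delta/(\gamma T)$. Subtracting $\epsilon$ proves
\eqref{eq:rate}.

For the stated $T$, we have
$S(T-1)\le6S\Delta/(\gamma\epsilon)=96\Delta A(S/\alpha)/\epsilon$, which is
\eqref{eq:cost}. If $\epsilon=\mathcal O(\min(K_0/K_1,\Lambda/\Gamma))$, then
$A=\mathcal O(K_0/\epsilon)$ and $B=\mathcal O(\Lambda/\epsilon)$, and the last
assertion follows.
\end{proof}

\begin{remark}[Constants]
The explicit version of the theorem in \citet[Appendix~C]{jin} takes
$S=64\Gamma^2$ and $\epsilon\le\min(K_0/K_1,\Lambda/(2\Gamma))$, and starts the
momentum at the exact gradient. It reaches accuracy $2\epsilon$ at a cost of
$512\Delta K_0\Lambda^2\epsilon^{-4}$. With $m_0=\nabla F(w_0)$ we have
$V_{-1}=0$, so $2\Delta/\gamma$ improves to $\Delta/\gamma$ in the last display,
and \eqref{eq:cost} is halved. At accuracy $2\epsilon$ we have
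$A\le K_0/\epsilon$ and $B=\Lambda/(2\epsilon)$, so our bound is
$384\Delta K_0\Lambda^2\epsilon^{-4}$. Thus the explicit version is recovered as
well.
\end{remark}

\begin{remark}[Local smoothness]
Every displacement in the proof has length at most $1/A\le1/K_1$. It is
therefore enough to assume generalized smoothness for $\|w-w'\|\le1/K_1$, as in
\citet{zjfw}.
\end{remark}

\section{Discussion}

\textbf{Conclusion.} Measured against $\epsilon+\|\nabla F\|$, growing curvature
and growing noise can be handled by the same one-step calculation as their
bounded counterparts. This gives a short proof of the
$\mathcal O(\epsilon^{-4})$ guarantee for normalized momentum and for non-convex
DRO. It also shows that the mini-batches in the original theorem are
unnecessary, because momentum averages out both parts of the noise.

\textbf{Limitations.} The proof uses finite variance and the Euclidean inner
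product, so it does not recover the heavy-tailed and general-norm results of
\citet{lz} and \citet{zl}. As in the original theorem, the guarantee is in
expectation, and $\beta$ and $\gamma$ depend on the problem constants.

\appendix

\section{Properties of the DRO objective}\label{app:dro}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

Let $\varphi=(\psi^*)'$. It is non-decreasing and $M$-Lipschitz. It is
non-negative because $\psi^*$ is a supremum of non-decreasing affine functions.
Also $\psi^*(0)=0$ and $\psi^*(s)\ge s$, so $\varphi(0)=1$. Thus $\psi^*$ grows
at most quadratically and $\varphi$ at most linearly. Since $\ell$ is Lipschitz
in $x$ and has finite variance, $\Lh$ is finite and can be differentiated under
the expectation.

For $w=(x,\eta)$ put $r=\ell(x,\xi)-G\eta$ and $a=\varphi(r/\lambda)\ge0$. As a
function of $w$, $r$ is $\sqrt2G$-Lipschitz and has an $L$-Lipschitz gradient.
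The chain rule gives
\begin{equation}\label{eq:grad}
\nabla\Lh(w,\xi)=a\nabla r+(0,G),\qquad
\partial_\eta\Lh(w)=G(1-\E a),\qquad\text{hence}\quad
\E a\le1+\frac{\|\nabla\Lh(w)\|}{G}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Fix $x$. Suppose first that for some $\eta^*$ the weight $a^*$ at $(x,\eta^*)$
has mean $1$. By \eqref{eq:grad}, $\eta^*$ minimizes the convex function
$\Lh(x,\cdot)$. The tangent-line inequality for $\psi^*$ gives, for all
$(y,\eta)$,
\[
\Lh(y,\eta)\ge\Lh(x,\eta^*)+\E\big[a^*(\ell(y,\xi)-\ell(x,\xi))\big]
+G(\eta-\eta^*)(1-\E a^*).
\]
The last term vanishes, so
\[
\Psi(x)+\E\big[a^*(\ell(y,\xi)-\ell(x,\xi))\big]\le\Psi(y)\le\Lh(y,\eta^*).
\]
The two outer functions of $y$ have the same value and the same gradient at
$y=x$. Hence $\Psi$ is differentiable at $x$, with
$\nabla\Psi(x)=\E[a^*\nabla\ell(x,\xi)]$. Now let $a$ be the weight at
$(x,\eta)$ for an arbitrary $\eta$. Since $\varphi$ is monotone, either
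$a\ge a^*$ for all $\xi$ or $a\le a^*$ for all $\xi$. Therefore
\begin{equation}\label{eq:transfer}
\|\nabla\Psi(x)\|\le\|\nabla_x\Lh(x,\eta)\|+G\,\E|a-a^*|
=\|\nabla_x\Lh(x,\eta)\|+|\partial_\eta\Lh(x,\eta)|
\le\sqrt2\,\|\nabla\Lh(x,\eta)\| .
\end{equation}

Suppose next that no such $\eta^*$ exists. By continuity, either $\E a>1$ for
all $\eta$ or $\E a<1$ for all $\eta$. In the first case, letting
$\eta\to+\infty$ shows that $\inf\varphi\ge1$, so $\varphi=1$ on $(-\infty,0]$.
In the second, letting $\eta\to-\infty$ shows that $\sup\varphi\le1$, so
$\varphi=1$ on $[0,\infty)$. In both cases $\psi^*(s)-s$ is non-negative,
monotone, and zero on a half-line. Consequently, for every $y$, with $r$
evaluated at $(y,\eta)$,
\[
\Lh(y,\eta)-\E\ell(y,\xi)=\lambda\,\E\big[\psi^*(r/\lambda)-r/\lambda\big]
\]
decreases to $0$ in the corresponding limit, by dominated convergence. So
$\Psi=\E\ell(\cdot,\xi)$, which is differentiable. As $a-1$ has constant sign,
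\eqref{eq:transfer} holds with $a^*\equiv1$.\qed

\subsection{Proof of Lemma~\ref{lem:dro}}

Let $a'$ and $r'$ denote the same quantities at a second point $w'$. Then
\[
\|\nabla\Lh(w)-\nabla\Lh(w')\|
\le\E\big[a\|\nabla r-\nabla r'\|\big]+\E\big[|a-a'|\,\|\nabla r'\|\big]
\le\Big(L\,\E a+\frac{2G^2M}{\lambda}\Big)\|w-w'\| .
\]
The bound on $\E a$ in \eqref{eq:grad} gives the stated $K_0$ and $K_1$.

The stochastic gradient is unbiased, and it differs from $a\nabla r$ by a
constant vector. Its variance is thus at most
$\E\|a\nabla r\|^2\le2G^2\big((\E a)^2+\operatorname{Var}a\big)$. Moreover,
\[
\operatorname{Var}a\le\E\big(\varphi(r/\lambda)-\varphi(\E r/\lambda)\big)^2
\le M^2\sigma^2/\lambda^2 .
\]
Using \eqref{eq:grad} once more,
\[
\E\|\nabla\Lh(w,\xi)-\nabla\Lh(w)\|^2
\le2\big(G+\|\nabla\Lh(w)\|\big)^2+\frac{2G^2M^2\sigma^2}{\lambda^2}
\le\Lambda^2+4\|\nabla\Lh(w)\|^2 ,
\]
which is the variance condition with $\Gamma=2$.\qed

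\end{document}
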